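# The Price of Optimism in Adaptive Estimation of the Average Treatment Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimistic algorithm for estimating the Average Treatment Effect (ATE) plays the allocation closest to uniform among those that a confidence sequence has not ruled out. The known regret bound for this approach is logarithmic up to a doubly logarithmic factor. We show that the principle itself forces this factor. On almost every i.i.d. instance, an algorithm that eventually stops overshooting the Neyman allocation has Neyman regret at least $2C\log T\log\log T$, with $C$ explicit. A clipped plug-in rule has regret $O(\log T)$. We also determine the attainable regret curves up to $O(\log T)$: an optimistic algorithm can attain $C\sum_{t\le T}g(t)^2/t$ if and only if $g$ passes Kolmogorov's integral test. The results hold for any number of arms. Finally, no change of estimator gives an optimistic design bounded regret.

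## 1 Introduction

An adaptive experiment can learn the Neyman allocation $\pi^\star$ while it runs. Neopane, Ramdas and Singh (2025) proposed to do this optimistically. Their algorithm, OPTrack, maintains a confidence sequence for $\pi^\star$ and plays the point of it nearest to $1/2$. With high probability it never *overshoots*, meaning that no allocation it plays is more unbalanced than $\pi^\star$. This property drives their regret bound, which is logarithmic up to a factor $\log\log T$.

We ask what the property costs. The extra factor comes from the width of one particular confidence sequence, and a better one might remove it. The law of the iterated logarithm does not settle the matter. It concerns a sparse set of rounds, whereas regret is a sum over all rounds, and an algorithm may use its data to choose when to be aggressive.

We show that no such choice helps. For two arms with standard deviations $\sigma_a$ and kurtoses $\kappa_a$, the best regret compatible with optimism is, to leading order,

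$$
\tfrac12(\sigma_0+\sigma_1)\big[\sigma_0(\kappa_1-1)+\sigma_1(\kappa_0-1)\big]\,\log T\,\log\log T .
$$

**Contributions.**

1. We prove an almost sure lower bound for every algorithm that overshoots only finitely often (Theorem 5.3).
2. We give an optimistic algorithm with a matching upper bound (Theorem 5.4). Together the two bounds yield an integral test for regret curves (Corollary 5.5).
3. With $K$ arms, we show that the price relative to the optimal variance does not grow with $K$. It grows at least linearly if optimism is required arm by arm (Corollary 5.6).
4. We prove a $\log\log T$ lower bound that holds for all estimators (Theorem 5.7).

**Organization.** Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 describes the algorithm and Section 5 states the results. The proofs are in the appendices.

## 2 Prior and Related Works

### 2.1 Prior Work

Hahn et al. (2011), Kato et al. (2020) and Cook et al. (2024) gave adaptive designs that attain the Neyman variance asymptotically. Dai et al. (2023) introduced the Neyman regret. Bounds for inverse probability weighting followed in Neopane et al. (2024) and Noarov et al. (2025). Bounds for augmented estimators appear in Li et al. (2024), Chen et al. (2025) and Li and Simchi-Levi (2026). Confidence bounds on standard deviations were used earlier for stratified sampling by Carpentier et al. (2015).

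The closest work is Neopane et al. (2025), whose model, regret and design principle we study. We know of no earlier lower bound that separates optimistic designs from other designs.

### 2.2 Related Works

Lattimore and Szepesvári (2017) showed that optimism is asymptotically suboptimal in linear bandits, where it neglects informative actions. The mechanism here is different. It is closer to the cost of monotone prices found by Jia et al. (2022).

The Kolmogorov–Erdős test (Erdős, 1942) decides which deterministic boundaries a random walk crosses infinitely often. Farrell (1964) proved an iterated logarithm lower bound for sequential tests along a sequence of alternatives. Duchi and Haque (2024) proved worst-case bounds of this order for time-uniform estimation. We need a bound with the exact constant, at almost all times, on a fixed instance. We obtain it by running the classical second-moment argument for the integral test under a prior, which lets us handle data-dependent times.

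Our upper bound uses the mixtures of Robbins and Siegmund (1970), in the betting form found in Sasai et al. (2019) and Orabona and Jun (2024).

## 3 Background

**Problem Setup.** There are $K\ge2$ arms, and the horizon is unknown. In round $t$ the algorithm chooses an $\mathcal F_{t-1}$-measurable probability vector $\pi_t$, draws $A_t\sim\pi_t$, and observes $R_t\in[0,1]$. Any other randomness it uses is included in $\mathcal F_0$.

Given $\mathcal F_{t-1}$ and $A_t=a$, the outcome has mean $\mu_a$, variance $\sigma_a^2>0$ and kurtosis at most $\kappa_a$. An instance is *i.i.d.* if this conditional law is a fixed $\nu_a$, and then $\kappa_a$ is the kurtosis of $\nu_a$. Put $k_a=(\kappa_a-1)/4$.

The target is $\Delta=\sum_ac_a\mu_a$, with all $c_a\neq0$. The ATE is the case of two arms with $c=(-1,1)$.

**The A2IPW Estimator.** Given predictable reward estimates $\hat r_t$, this estimator averages the terms
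$$c_{A_t}\frac{R_t-\hat r_t(A_t)}{\pi_t(A_t)}+\sum_ac_a\hat r_t(a).$$
With $\varepsilon_t(a)=\mu_a-\hat r_t(a)$, the conditional variance of term $t$ is
$$
\ell_t=\sum_a\frac{c_a^2(\sigma_a^2+\varepsilon_t(a)^2)}{\pi_t(a)}-\Big(\sum_ac_a\varepsilon_t(a)\Big)^2 .
$$

**Neyman Allocation and Regret.** Let $S=\sum_a|c_a|\sigma_a$ and $\pi_a^\star=|c_a|\sigma_a/S$. The Neyman regret is $\mathfrak R_T=\sum_{t\le T}(\ell_t-S^2)$. With $\chi^2(\pi)=\sum_a(\pi_a-\pi_a^\star)^2/\pi_a$, we have
$$
S^2\chi^2(\pi_t)\le\ell_t-S^2\le S^2\chi^2(\pi_t)+\sum_a\frac{c_a^2\varepsilon_t(a)^2}{\pi_t(a)}. \tag{1}
$$
The loss displayed by Neopane et al. (2025) omits the cross term in $\varepsilon_t(0)\varepsilon_t(1)$. We use only (1), which holds for both versions.

**Optimism.** Fix a convex $C^2$ function $h$ that is minimized over the simplex at the uniform allocation. The default choice is the squared distance to uniform. Let $\theta=h(\pi^\star)$. An algorithm is *$\delta$-optimistic* if, on every instance,
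$$\mathbb P\big(h(\pi_t)\le\theta\text{ for all }t\big)\ge1-\delta .$$

An algorithm that minimizes $h$ over a $(1-\delta)$ confidence sequence for $\pi^\star$ is $\delta$-optimistic. Conversely, a $\delta$-optimistic algorithm minimizes $h$ over the confidence sequence $\{\pi:h(\pi)\ge h(\pi_t)\}$. The definition therefore describes exactly the OPTrack principle with an arbitrary confidence sequence.

Define
$$
d_a=\partial_ah(\pi^\star)-\sum_b\pi_b^\star\partial_bh(\pi^\star),\qquad H=\sum_a\pi_a^\star d_a^2,\qquad V=\sum_a\pi_a^\star d_a^2k_a,\qquad C=\frac{S^2V}{H}.
$$
An instance is *regular* if $V>0$, and we set $C=0$ otherwise. For the default $h$, an instance is regular whenever $\pi^\star$ is not uniform and no arm has a symmetric two-point law. For a regular instance with two arms, $C=S(\sigma_0k_1+\sigma_1k_0)$ in the ATE case.

**Almost Every Instance.** Fix any nondegenerate laws $\nu_a$ on $[0,1]$, and consider the i.i.d. instances
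$$\nu_a^\eta(dx)\propto e^{\eta_{a,1}x+\eta_{a,2}x^2}\nu_a(dx).$$
We omit $\eta_{a,2}$ when $\nu_a$ has two support points. "Almost every" refers to Lebesgue measure on $\eta$. For binary outcomes it means almost every vector of Bernoulli means.

**Notation.** The vector of arm counts is $N_t$. The empirical version of $\psi=(\mu_a,\sigma_a)_a$ is $\hat\psi_t$, with plug-in values $\hat\pi_t$ and $\hat\theta_t=h(\hat\pi_t)$. Round $t$ is *on target* if $\|N_t/t-\pi^\star\|\le t^{-1/3}/2$.

We write $L_2=\log\log$ and $L_3=\log\log\log$. Here $\tilde O$ hides powers of $\log t$.

A *boundary* is a nondecreasing $g:[1,\infty)\to[1,\infty)$ with $g(t)^2\asymp L_2(t)$ as $t\to\infty$. Formulas for boundaries are meant for large $t$. We put
$$g_t=g(t),\qquad G(T)=\sum_{t\le T}g_t^2/t,\qquad \omega(x)=xe^{-x^2/2},\qquad J(g)=\int_1^\infty\omega(g(t))\,\frac{dt}t .$$

## 4 The Constrained Policy Tracking Algorithm

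### 4.1 Preliminaries

Optimism constrains a single number, $h(\pi_t)$. The plug-in estimate of $\theta$ has asymptotic variance $V/t$. Lowering $h$ by $w$ costs about $S^2w^2/H$ per round if we move in the cheapest direction. A safety margin of $g_t$ standard errors therefore costs $Cg_t^2/t$.

This suggests building a lower confidence sequence for $\theta$ directly, without combining separate intervals for the $\sigma_a$. It also suggests playing greedily subject to the resulting constraint.

### 4.2 Constrained Policy Tracking

Fix $\delta\in(0,1)$ and a boundary with $J(g)<\infty$. For a candidate $\psi\in([0,1]\times(0,\frac12])^K$, compute $\pi^\star(\psi)$, $\theta(\psi)$ and $d_a(\psi)$ as in Section 3. Using the candidate's means and variances, let
$$
\xi_s(\psi)=d_{A_s}(\psi)\,\frac{(R_s-\mu_{A_s})^2-\sigma_{A_s}^2}{2\sigma_{A_s}^2},\qquad M_t(\psi)=\sum_{s\le t}\xi_s(\psi).
$$
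At the true $\psi$ we drop the argument. Then $M_t$ is a martingale.

The increments are bounded by $b(\psi)=\max\{1,\max_a|d_a(\psi)|/(2\sigma_a^2)\}$. Define
$$
\mathcal W_t(\psi)=\int_0^{1/(2b(\psi))}\prod_{s\le t}\big(1+\lambda\xi_s(\psi)\big)f(\lambda)\,d\lambda,\qquad f(\lambda)=\frac{2\,\omega(g(\lambda^{-2}))}{J(g)\,\lambda}.
$$
The function $f$ is a probability density on $(0,1)$.

A candidate lies in the *box* if, for each arm pulled so far, its first two raw moments differ from the empirical ones by less than
$$\sqrt{\frac{\log(16KN_t(a)^2/\delta)}{2N_t(a)}}.$$
With $\inf\emptyset=\infty$, let
$$\underline\theta_t=\inf\{\theta(\psi):\psi\text{ lies in the box and }\mathcal W_t(\psi)<2/\delta\}.$$

**Algorithm 1 (CPTrack).** The inputs are $\delta$, $g$ and slacks $\epsilon_t\in[0,\infty]$, which are zero by default.

1. Play uniformly until all empirical variances are positive.
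2. Afterwards, let $\pi_{t+1}$ minimize $\sum_ac_a^2\hat\sigma_t(a)^2/\pi_a$ subject to $h(\pi)\le\underline\theta_t+\epsilon_t$ and $\min_a\pi_a\ge1/(K\sqrt t)$.
3. Use sample means as reward estimates.

The uniform allocation is always feasible. The choice $\epsilon_t=\infty$ gives a clipped plug-in rule.

## 5 Results

Our first lemma says that an eventually valid lower bound on $\theta$ can seldom be close to the plug-in estimate, however it is constructed.

**Lemma 5.1.** Fix an algorithm, a boundary $g$, and any adapted sequence $\underline\theta_t$. Let $Z_t=\sqrt{t/V}(\hat\theta_t-\underline\theta_t)$. For almost every regular instance, almost surely on the event that $\underline\theta_t\le\theta$ for all large $t$,
$$\sum_{t\text{ on target}}\frac{\omega(g_t)}t\;g_t\,(g_t-Z_t)_+<\infty .$$
This holds for every $C^2$ function $h$, convex or not.

The second lemma shows that CPTrack needs a margin of only about $g_t$ standard errors, and that it moves in the cheapest direction.

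**Lemma 5.2.** Run CPTrack on a regular instance, not necessarily i.i.d. Put $w_t=(\hat\theta_t-\underline\theta_t-\epsilon_t)_+$ and $v_a=\pi_a^\star d_a/H$. There is a constant $B=B(\delta,g)$ such that, almost surely, for all large $t$,
$$
\frac{N_t}t=\pi^\star+\tilde O(t^{-1/2}),\qquad \hat\theta_t-\underline\theta_t\le\sqrt{\frac{V(g_t^2+B)}t},\qquad \pi_{t+1}=\hat\pi_t-w_tv+\tilde O(1/t).
$$

These lemmas give the two main theorems.

**Theorem 5.3 (Lower bound).** Fix any algorithm, with any predictable reward estimates, and a boundary $g$. For almost every regular instance, almost surely on the event that $h(\pi_t)\le\theta$ for all large $t$:

(a) $\mathfrak R_T\ge C\log T\,\big(2L_2(T)+L_3(T)\big)$ for all large $T$.

(b) If $J(g)=\infty$, then $\limsup_T\,(\mathfrak R_T-C\,G(T))/\log T=\infty$.

**Theorem 5.4 (Upper bound).** Let $J(g)<\infty$. On every instance, with probability at least $1-\delta$, CPTrack satisfies $h(\pi_{t+1})\le\theta+\epsilon_t$ for all $t$. On every regular instance, not necessarily i.i.d., almost surely:

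(a) $\mathfrak R_T\le C\,G(T)+O(\log T)$.

(b) If $\epsilon_t\ge t^{-1/3}$ for all $t$, then $\mathfrak R_T=O(\log T)$.

**Corollary 5.5 (Integral test).** Take the default $h$, any $\delta\in(0,1)$ and any boundary $g$. Some $\delta$-optimistic algorithm satisfies
$$\mathfrak R_T\le C\sum_{t\le T}\frac{g(t)^2}t+O(\log T)$$
almost surely on every regular i.i.d. instance if and only if
$$\int_1^\infty g(t)\,e^{-g(t)^2/2}\,\frac{dt}t<\infty .$$

This follows at once from Theorems 5.3(b) and 5.4(a). For example, the curve $C\log T\,(2L_2(T)+\beta L_3(T))$ is attainable up to $O(\log T)$ exactly when $\beta>3$.

**Comparison with OPTrack and clipping.** Bounded outcomes give $k_a\le1/(4\sigma_a^2)$, so $C\le1/(4\min_a(\pi_a^\star)^2)$ for the ATE. Theorem 5.4(a) thus recovers the asymptotic order of the OPTrack bound, with the optimal constant. Theorem 5.3 shows that no choice of confidence sequence removes its doubly logarithmic factor.

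Clipping is asymptotically better by an unbounded factor, by Theorem 5.4(b). The same statement offers a remedy: a slack of $t^{-1/3}$ keeps a time-uniform limit on overshooting and restores logarithmic regret. These asymptotic facts do not conflict with the advantage that Neopane et al. (2025) observed for $T\le2000$.

**Many arms.** Neopane et al. (2025) suggest extending optimism to $K$ arms by projection, and ask about the resulting factor $K$. For the price of optimism there is no such factor, because $C/S^2$ is a weighted *average* of the $k_a$. The factor does appear under the armwise version of the principle.

**Corollary 5.6.** Fix any algorithm. For almost every instance, almost surely on the event that for all large $t$ every $\pi_t(a)$ lies between $1/K$ and $\pi_a^\star$,
$$\liminf_T\frac{\mathfrak R_T}{\log T\,L_2(T)}\ge2S^2\sum_a(1-\pi_a^\star)k_a .$$

The weights $1-\pi_a^\star$ sum to $K-1$.

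**Other estimators.** A2IPW charges each allocation error as it occurs. An estimator that reweights in hindsight can forgive errors that cancel. Optimistic errors all point the same way, so some cost remains.

**Theorem 5.7.** Let $\varpi=\mathcal N(0,\tau^2I)$ be a prior on $\eta$, with any $\tau>0$. For a $\delta$-optimistic design and arbitrary $\mathcal F_T$-measurable estimators $\hat\Delta_T$, put
$$\mathfrak M_T=\int\big(T^2\,\mathbb E_\eta(\hat\Delta_T-\Delta)^2-TS^2\big)\,d\varpi .$$
Then
$$\liminf_n\frac1{\log n\,L_2(n)}\sum_{T\le n}\frac{\mathfrak M_T}T\ge8(1-\delta)\int C\,d\varpi .$$
In particular, $\limsup_T\mathfrak M_T/L_2(T)$ is at least the right side.

## 6 Conclusion

A promise never to overshoot the Neyman allocation forces a margin of iterated logarithm size in nearly every round. With A2IPW this multiplies the regret by order $\log\log T$, and Kolmogorov's integral test describes what remains attainable. A vanishing slack removes the cost.

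### 6.1 Future Work

The coverage guarantee of CPTrack holds at every sample size, but our regret bounds are asymptotic, and we have not studied its computation or small-sample behavior. We also do not prove a matching upper bound on the mean squared error in Theorem 5.7.

## Appendix A. Analysis

**Preliminaries.** We use two expansions.

For small $e=\pi-\pi^\star$ we have $\chi^2(\pi)=\sum_ae_a^2/\pi_a^\star+O(\|e\|^3)$ and $h(\pi)-\theta=\sum_ad_ae_a+O(\|e\|^2)$. By Cauchy–Schwarz,
$$\chi^2(\pi)\ge(\theta-h(\pi))^2/H-O(\|e\|^3). \tag{2}$$
For all $\pi$ we also have $\chi^2(\pi)\ge\|e\|^2$.

Next, $\partial\theta/\partial\sigma_a^2=\pi_a^\star d_a/(2\sigma_a^2)$, and
$$M_t(\psi)=\sum_aN_t(a)\,d_a(\psi)\,\frac{\hat\sigma_t(a)^2-\sigma_a^2+(\hat\mu_t(a)-\mu_a)^2}{2\sigma_a^2}.$$
Hence, uniformly when all variances are bounded away from zero,
$$\Big|\frac{M_t(\psi)}t-\big(\hat\theta_t-\theta(\psi)\big)\Big|\lesssim\|\hat\psi_t-\psi\|\Big(\|\hat\psi_t-\psi\|+\Big\|\frac{N_t}t-\pi^\star(\psi)\Big\|\Big). \tag{3}$$
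Put $\zeta_t=\sqrt{t/V}(\hat\theta_t-\theta)$. By (3) and Lemma B.1(i), almost surely, along large on-target rounds,
$$\hat\psi_t-\psi=\tilde O(t^{-1/2}),\qquad \zeta_t=\frac{M_t}{\sqrt{Vt}}+O(t^{-1/5})=O\big(\sqrt{L_2(t)}\big). \tag{4}$$

### A.1 Proofs of Theorem 5.3 and Corollary 5.6

Apply Lemma 5.1 with $\underline\theta_t=h(\pi_{t+1})$. Since $x^2\ge2g_tx-g_t^2$ for all $x$,
$$(\theta-h(\pi_{t+1}))^2=\frac Vt(Z_t-\zeta_t)^2\ge\frac Vt\,q_t,\qquad q_t:=g_t^2-2g_t(g_t-Z_t)_+-2g_t\zeta_t . \tag{5}$$
For large on-target $t$, this implies
$$S^2\chi^2(\pi_{t+1})\ge Cq_t/t-O(t^{-6/5}). \tag{6}$$
Indeed, if $\|\pi_{t+1}-\pi^\star\|\le t^{-2/5}$, use (2). Otherwise the left side is at least $S^2t^{-4/5}$, while $q_t\le O(L_2(t))$ by (4).

Let
$$D(T)=\sum_{t\le T,\ t\text{ on target}}g_t(g_t-Z_t)_+/t .$$
We claim that
$$\mathfrak R_T\ge C\,G(T)-2C\,D(T)-o(\log T). \tag{7}$$

For large $T$ this is trivial if $\mathfrak R_T>\log^2T$. Otherwise (1) and Cauchy–Schwarz give
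$$\Big\|\sum_{s\le t}(\pi_s-\pi^\star)\Big\|\le\sqrt t\,\log T/S\qquad\text{for }t\le T.$$
The martingale $N_t-\sum_{s\le t}\pi_s$ is $\tilde O(\sqrt t)$. So every $t\in[\log^7T,T]$ is on target once $T$ is large.

Sum (6) over $\log^7T\le t<T$. The omitted rounds contribute $o(\log T)$ to $G(T)$. The terms $g_t\zeta_t/t$ sum to $o(\log T)$, by (4) and Lemma B.1(iii). This proves (7).

*Part (a).* Take $g^2=2L_2+L_3+3$, so that $\omega(g_t)\asymp1/\log t$. Lemma 5.1 and Kronecker's lemma give $D(T)=o(\log T)$. Also
$$G(T)=\log T\,\big(2L_2(T)+L_3(T)+1+o(1)\big).$$
Now (7) gives the claim.

*Part (b).* Suppose that $D(T)\ge\gamma\log T$ for some $\gamma>0$ and all large $T$. Since $\omega(g_t)$ is nonincreasing, summation by parts bounds the series in Lemma 5.1 below by $\gamma\sum_t\omega(g_t)/t-O(1)=\infty$. This is a contradiction, so $\liminf D(T)/\log T=0$.

The same holds for each boundary $\sqrt{g^2+j}$, $j\in\mathbb N$, whose integral also diverges. Applying (7) to it shows that the limit superior in (b) is at least $Cj$. Let $j\to\infty$. ∎

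*Proof of Corollary 5.6.* On the stated event, for each $a$, one of the functions $h(\pi)=\pm\pi_a$ satisfies $h(\pi_t)\le h(\pi^\star)$ eventually. Its variance constant is
$$V_a=\sum_b\pi_b^\star(\mathbb 1\{a=b\}-\pi_a^\star)^2k_b .$$
Repeat the proof of (a), replacing (2) by $\chi^2(\pi)=\sum_ae_a^2/\pi_a^\star+O(\|e\|^3)$ and applying (5) to each $e_a^2$ with $V_a>0$. The constant $C$ becomes
$$S^2\sum_aV_a/\pi_a^\star=S^2\sum_b(1-\pi_b^\star)k_b .\qquad∎$$

### A.2 Proof of Theorem 5.4

Apply the Hoeffding–Azuma inequality to the first $n$ outcomes of an arm and to their squares. A union bound shows that the true $\psi$ ever leaves the box with probability at most
$$\sum_n\frac{4K\delta}{16Kn^2}<\frac\delta2 .$$
At the true $\psi$, the process $\mathcal W_t$ is a nonnegative martingale with $\mathcal W_0\le1$. By Ville's inequality it reaches $2/\delta$ with probability at most $\delta/2$. Outside these two events $\underline\theta_t\le\theta$ for all $t$, which proves the coverage claim.

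For the regret, put $y_t=\sum_ad_a(\hat\pi_t(a)-\pi_a^\star)$. By Lemma 5.2 and (3), $y_t=M_t/t+\tilde O(1/t)$, and
$$\chi^2(\pi_{t+1})=\sum_a\frac{(\hat\pi_t(a)-\pi_a^\star)^2}{\pi_a^\star}+\frac{w_t^2-2w_ty_t}H+\tilde O(t^{-3/2}).$$

Each raw moment error is a martingale with bounded increments divided by $N_t(a)\asymp t$. Lemma B.1(ii) therefore gives $\sum_{t\le T}\|\hat\psi_t-\psi\|^2=O(\log T)$. This bounds the sum of the first term above, the sum of $y_t^2$, and the sum of the reward terms in (1).

If $\epsilon_t\ge t^{-1/3}$, then $w_t=0$ eventually, which proves (b).

In general, $0\le w_t\le\bar w_t:=\sqrt{V(g_t^2+B)/t}$ eventually. By convexity in $w_t$,
$$w_t^2-2w_ty_t\le\max\{0,\bar w_t^2-2\bar w_ty_t\}\le\bar w_t^2-2\bar w_ty_t+y_t^2 .$$
Lemma B.1(iii) gives $\sum_{t\le T}\bar w_ty_t=o(\log T)$. Finally,
$$\frac{S^2}H\sum_{t\le T}\bar w_t^2=C\,G(T)+O(\log T).$$
This proves (a). ∎

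### A.3 Proof of Theorem 5.7

*Reduction to the counts.* We use a posterior form of the van Trees inequality (Gill and Levit, 1995). The design cancels from the likelihood, so the arms are independent under the posterior.

Let $\bar v_a=\mathbb E[\sigma_a^2\mid\mathcal F_T]$, and let $U$ be the derivative of the log posterior in $\eta_{a,1}$. Integration by parts gives
$$\mathrm{Cov}(\mu_a,U\mid\mathcal F_T)=-\bar v_a,\qquad\mathbb E[U^2\mid\mathcal F_T]=N_T(a)\bar v_a+\tau^{-2}.$$
Hence $\mathrm{Var}(\mu_a\mid\mathcal F_T)\ge\bar v_a/(N_T(a)+m_a)$, where $m_a=1/(\tau^2\bar v_a)$.

Put $m=\sum_am_a$ and $p_T(a)=(N_T(a)+m_a)/(T+m)$. Since $T^2/(T+m)\ge T-m$,
$$\mathfrak M_T\ge\mathbb EQ_T-\mathbb E[S^2m],\qquad Q_T:=\frac{S^2T^2}{T+m}\chi^2(p_T)\ge0 .$$
We have $\sigma_a^2(\eta)\ge e^{-2\|\eta\|_1}\sigma_a^2(0)$, so Jensen's inequality gives $\mathbb E[S^2m]=O(1)$. Also $m$ is almost surely bounded in $T$, because each $\bar v_a$ has a positive limit.

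By Fatou's lemma, it suffices to prove
$$\liminf_n\frac1{\log n\,L_2(n)}\sum_{T\le n}\frac{Q_T}T\ge8C \tag{8}$$
almost surely on the event of no overshoot, for almost every regular instance.

*Most rounds have a full margin.* Fix a path and a subsequence of $n$ along which the ratio in (8) is bounded. Call a set of rounds *thin* if the sum of $1/t$ over its elements $t\le n$ is $o(\log n)$ along that subsequence. Take $g^2=2L_2$ and $\underline\theta_t=h(\pi_{t+1})$, and fix a small $\gamma>0$. The following sets are thin.

- Rounds that are not on target, because $Q_t\gtrsim t^{1/3}$ there for large $t$.
- On-target rounds with $Z_t\le g_t$. For $g'=\sqrt{g^2+1}$ they satisfy $g_t'(g_t'-Z_t)\ge\frac12$, and $\omega(g'_t)\gtrsim1/\log t$. So Lemma 5.1 and Kronecker's lemma apply.
- Rounds where $|M_t|$ or $\|N_t-\sum_{s\le t}\pi_s\|$ exceeds $\gamma g_t\sqrt t$, by Lemma B.1(ii).

Let $\mathcal N$ be their union. The gap $\theta-h(\pi_{t+1})$ is always nonnegative. By (4), for large $t\notin\mathcal N$ it is at least $(1-O(\gamma))g_t\sqrt{V/t}$.

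*The margins accumulate.* Exchanging the order of summation shows that the set of $T$ with $\sum_{t\in\mathcal N\cap[\gamma T,T]}1/t>\gamma$ is also thin. For every other large $T\notin\mathcal N$, convexity of $h$ gives
$$\theta-h\Big(\frac1T\sum_{t\le T}\pi_t\Big)\ge\frac1T\sum_{t\le T}(\theta-h(\pi_t))\ge\big(2-O(\sqrt\gamma)\big)g_T\sqrt{V/T}.$$
The average allocation is within $O(\gamma g_T/\sqrt T)$ of $p_T$, and $\|p_T-\pi^\star\|^3=O(1/T)$. So (2) gives
$$Q_T\ge(4-O(\sqrt\gamma))\,Cg_T^2-O(1).$$
Sum over $T$ and let $\gamma\to0$ to obtain (8). ∎

### A.4 Proof of Lemma 5.1

The regular parameters form an open set. Let $\mathcal B$ be a closed ball in it, and let $\mathcal B'$ be the concentric open ball of half the radius. Countably many such $\mathcal B'$ cover the regular set, so it suffices to treat almost every $\eta\in\mathcal B'$.

Draw $\eta$ uniformly from $\mathcal B$, and let $\mathbb P$ be the joint law of $\eta$ and the data. Constants below, including $c>0$, depend only on $\mathcal B$, $g$, $h$, the target and the base laws.

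Let $\hat\eta_t$ be the maximum likelihood estimate. It matches the empirical means and variances, so $\theta(\hat\eta_t)=\hat\theta_t$. Define
$$
\mathcal R_t=\{\hat\eta_t\text{ exists},\ \hat\eta_t\in\mathcal B',\ \|N_t/t-\hat\pi_t\|\le t^{-1/3}\},\qquad
\mathcal G_t=\mathcal R_t\cap\{\|\hat\eta_t-\eta\|\le t^{-2/5}\}.
$$
On $\mathcal R_t$, let $\tilde Z_t$ and $\tilde\zeta_t$ be $Z_t$ and $\zeta_t$ with $V$ replaced by $V(\hat\eta_t)$. Both $\mathcal R_t$ and $\tilde Z_t$ are $\mathcal F_t$-measurable.

Fix a large $t_0$ and let $\Omega_0=\{\underline\theta_t\le\theta\text{ for all }t\ge t_0\}$. Write $\bar\Phi$ for the standard normal upper tail.

**Lemma A.1.** Let $x_t$ be deterministic and nondecreasing, with $g_t/\sqrt2\le x_t\le g_t$. Put
$$\Lambda=\sum_{t\ge t_0}\frac{\omega(x_t)}t\,\mathbb 1\{\mathcal R_t,\ \tilde Z_t\le x_t\}.$$
Then $\mathbb P(\Omega_0,\ \Lambda>\lambda)\lesssim1/\lambda$ for $\lambda\ge1$, uniformly in $(x_t)$.

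*Proof.* Let $I_t=\mathbb 1\{\mathcal R_t,\ \tilde\zeta_t>x_t\}$ and $p_t=\mathbb E[I_t\mid\mathcal F_t]$. The tail $\bar\Phi(x_t)$ is at least a negative power of $\log t$. So Lemma B.2(ii) gives $p_t\asymp\bar\Phi(x_t)\asymp\omega(x_t)/x_t^2$ on $\mathcal R_t$.

Let $\beta_t$ indicate that $\mathcal R_t$ holds, $\tilde Z_t\le x_t$, and the terms of $\Lambda$ before $t$ sum to at most $\lambda$. Put $\alpha_t=\beta_tx_t^2/t$. Then $\sum_t\alpha_tp_t\lesssim\lambda$ always, and $\sum_t\alpha_tp_t\gtrsim\lambda$ on $\{\Lambda>\lambda\}$.

If $\beta_tI_t=1$, then $\tilde\zeta_t>\tilde Z_t$, which means $\underline\theta_t>\theta$. So $\alpha_tI_t=0$ on $\Omega_0$. By Chebyshev's inequality, it suffices to show that, uniformly in $n$,
$$\mathbb E\Big(\sum_{t=t_0}^n\alpha_t(I_t-p_t)\Big)^2\lesssim\lambda . \tag{9}$$

For $s\le t$, conditioning on $\mathcal F_t$ shows that the $(s,t)$ term of this square has expectation $x_s^2x_t^2\Gamma_{s,t}/(st)$, where
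$$\Gamma_{s,t}=\mathbb E\big[\beta_s\beta_t\,\mathrm{Cov}(I_s,I_t\mid\mathcal F_t)\big].$$
Put $u=\log(t/s)$ and $l=L_2(s)$. We will show that
$$
\Gamma_{s,t}\lesssim\mathbb E[\beta_s]\,\bar\Phi(x_s)\,\varphi(s,t)+t^{-c},\qquad
\varphi(s,t)=\begin{cases}e^{-cl\min(u,1)},&u\le l^2,\\ e^{-u/8},&u>l^2.\end{cases} \tag{10}
$$
In the first range $x_t^2\asymp l$, and in the second $x_t^2\lesssim l+u$. Thus $\sum_{t\ge s}x_t^2\varphi(s,t)/t\lesssim1$. The terms $t^{-c}$ contribute $O(1)$ in total. So (10) bounds the left side of (9) by a constant times $1+\mathbb E\sum_s\alpha_sp_s\lesssim\lambda$.

*Nearby rounds, $u\le l^2$.* Here $t\le s^2$ and $\Gamma_{s,t}\le\mathbb E[\beta_sI_sI_t]$. Let $\rho=e^{-u/2}$ and $y=(1-\rho)x_t/2$.

If $(1-\rho)x_t^2\le1$, then (10) follows from $\mathbb E[\beta_sI_s]\lesssim\mathbb E[\beta_s]\bar\Phi(x_s)$.

Otherwise $y\ge1/(2x_t)$, which is much larger than $s^{-1/5}$. On $\mathcal G_s\cap\mathcal G_t$, expansion (3) gives
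$$\tilde\zeta_t=\rho\tilde\zeta_s+\frac{M_t-M_s}{\sqrt{Vt}}+O(s^{-1/5}).$$
So $I_t=1$ forces either $\tilde\zeta_s>x_t+y$ or $M_t-M_s>\frac y2\sqrt{Vt}$.

Given $\mathcal F_s$, on $\mathcal R_s$, the first event has probability at most
$$\bar\Phi(x_t+y)+O(s^{-1/5})\le\bar\Phi(x_s)e^{-x_ty}+O(s^{-1/5}).$$
Given $(\eta,\mathcal F_s)$, which determine $\beta_sI_s$, Azuma's inequality bounds the probability of the second event by
$$e^{-cy^2/(1-\rho^2)}\le e^{-c'(1-\rho)x_t^2}.$$
By Lemma B.2(i), the events $\mathcal R_s\setminus\mathcal G_s$ and $\mathcal R_t\setminus\mathcal G_t$ have probability $O(t^{-c})$. Since $1-\rho\asymp\min(u,1)$, (10) follows.

*Distant rounds, $u>l^2$.* On $\mathcal R_s$ we have $I_s=\mathbb 1\{\theta<z_s\}$ for an $\mathcal F_s$-measurable $z_s$. The variable $I'=\mathbb 1\{\hat\theta_t<z_s\}$ is $\mathcal F_t$-measurable, so
$$|\mathrm{Cov}(I_s,I_t\mid\mathcal F_t)|\le\mathbb P(I_s\ne I'\mid\mathcal F_t).$$
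Put $r=(st)^{-1/4}$. If $I_s\neq I'$, then $|\hat\theta_t-\theta|>r$ or $|\theta-z_s|\le r$. On $\mathcal R_t$ and $\mathcal R_s$ respectively, Lemma B.2(ii) and (iii) give
$$
\begin{aligned}
\mathbb P(|\hat\theta_t-\theta|>r\mid\mathcal F_t)&\lesssim e^{-u/4}+t^{-1/5},\\
\mathbb P(|\theta-z_s|\le r\mid\mathcal F_s)&\lesssim\min\{e^{-u/4}+s^{-1/5},\ s^Kt^{-1/4}\}\lesssim e^{-u/4}+t^{-c}.
\end{aligned}
$$
In the last step we use the first bound when $s\ge t^{1/(8K)}$ and the second otherwise. Finally $e^{-u/8}\le e^{-l^2/8}\lesssim\bar\Phi(x_s)$, because $x_s^2\lesssim l$. This proves (10). ∎

We now finish the proof of Lemma 5.1. For $j\ge0$, let $\Lambda_j$ be the sum in Lemma A.1 for
$$x_t^{(j)}=\max\{g_t^2-j,\ g_t^2/2\}^{1/2}.$$
A union bound with thresholds $\lambda(1+j)^2$, followed by $\lambda\to\infty$, shows that $\sup_j\Lambda_j/(1+j)^2<\infty$ almost surely on $\Omega_0$.

Take such a path with $\eta\in\mathcal B'$. By (4), $\mathcal G_t$ holds on all large on-target rounds, and there $\tilde Z_t\ge\tilde\zeta_t\ge-O(g_t)$. On those rounds,
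$$g_t(g_t-\tilde Z_t)_+\lesssim\sum_{0\le j\le g_t^2/2}\mathbb 1\{\tilde Z_t\le x_t^{(j)}\}.$$
To see this, note that the sum is at least $g_t^2/2$ when $\tilde Z_t\le g_t/\sqrt2$. It is at least $g_t^2-\tilde Z_t^2$ when $g_t/\sqrt2<\tilde Z_t\le g_t$.

For $j\le g_t^2/2$ we have $\omega(g_t)\le\sqrt2\,e^{-j/2}\omega(x_t^{(j)})$. Hence the tail of the series in Lemma 5.1, with $\tilde Z_t$ in place of $Z_t$, is at most a constant times $\sum_je^{-j/2}\Lambda_j<\infty$.

Replacing $\tilde Z_t$ by $Z_t$ changes $(g_t-\tilde Z_t)_+$ by $O(g_tt^{-2/5})$, which preserves convergence. A union over $t_0$ and Fubini's theorem complete the proof. ∎

### A.5 Proof of Lemma 5.2

*Convergence.* Clipping gives $\sum_t\pi_t(a)=\infty$. So every arm is pulled infinitely often and $\hat\psi_t\to\psi$. The box shrinks around the empirical moments, so $w_t\to0$.

Up to a positive factor, the objective of Algorithm 1 is $1+\sum_a(\pi_a-\hat\pi_t(a))^2/\pi_a$. Since $\sum_av_a=0$ and $\nabla h(\pi^\star)\cdot v=1$, the point $\hat\pi_t-2w_tv$ is eventually feasible. Therefore $e:=\pi_{t+1}-\hat\pi_t=O(w_t)$.

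It follows that $\pi_t\to\pi^\star$, that $N_t(a)\asymp t$, and that clipping is eventually inactive. The box radius, $w_t$ and $\hat\psi_t-\psi$ are then all $\tilde O(t^{-1/2})$. Summing over rounds gives the claim about $N_t$.

*Direction.* If $w_t=0$, then $e=0$. Otherwise the constraint on $h$ is active. The Lagrange conditions read
$$\hat\pi_t(a)^2/\pi_{t+1}(a)^2=\lambda\,\partial_ah(\pi_{t+1})+\lambda' .$$
Expanding the left side and using $\sum_ae_a=0$ gives
$$e_a=-\frac\lambda2\,\hat\pi_t(a)\Big(\partial_ah(\pi_{t+1})-\sum_b\hat\pi_t(b)\,\partial_bh(\pi_{t+1})\Big)+O(w_t^2).$$
The vector multiplying $-\lambda/2$ is $Hv+\tilde O(t^{-1/2})$, which is bounded away from zero. So $\lambda=O(w_t)$ and $e=-\frac{\lambda H}2v+\tilde O(1/t)$. The active constraint gives $\nabla h(\pi^\star)\cdot e=-w_t+\tilde O(1/t)$. Hence $e=-w_tv+\tilde O(1/t)$.

*Width.* Put $x=\sqrt{g_t^2+B}$. Let $\psi'$ lie in the box and satisfy $\hat\theta_t-\theta(\psi')\ge x\sqrt{V/t}$. Every point of the box is within $\tilde O(t^{-1/2})$ of the true $\psi$, and $\mathbb E[\xi_s^2\mid\mathcal F_{s-1},A_s=a]\le d_a^2k_a$. So (3) and Lemma B.1(i) give, uniformly in $\psi'$,
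$$M_t(\psi')\ge x\sqrt{Vt}-\tilde O(1),\qquad\sum_{s\le t}\xi_s(\psi')^2\le Vt+\tilde O(\sqrt t).$$
For $\lambda\sqrt{Vt}\in[x,x+1]$, Taylor expansion of the logarithm now yields
$$\sum_{s\le t}\log(1+\lambda\xi_s(\psi'))\ge\frac{x^2}2-\frac12-o(1).$$
For large $t$ these $\lambda$ lie in the range of integration and satisfy $\lambda^{-2}\le t$. Thus $\omega(g(\lambda^{-2}))\ge\omega(g_t)$, and
$$\mathcal W_t(\psi')\ge\frac{2\,\omega(g_t)\,e^{x^2/2-1}}{J(g)(x+1)}\ge\frac{e^{B/2-1}}{J(g)}$$
eventually. Choose $B\ge0$ so that the right side is at least $2/\delta$. Then every such $\psi'$ is excluded, which proves the width bound. ∎

## Appendix B. Concentration Results

Both lemmas are of a standard kind, and we include proofs for completeness.

**Lemma B.1.** Let $X_t$ be a martingale with $X_0=0$ and bounded increments $\delta_t$, and let $g$ be a boundary. Almost surely:

(i) $X_t=O(\sqrt{tL_2(t)})$.

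(ii) $\sum_{t\le T}X_t^2/t^2=O(\log T)$.

(iii) $\sum_{t\le T}g_tX_t/t^{3/2}=o(\log T)$.

*Proof.* Part (i) follows from Azuma's maximal inequality on dyadic blocks and the Borel–Cantelli lemma.

For (ii), let $Y_T=\sum_{t=2}^TX_{t-1}^2/(t(t-1))$. Telescoping $X_t^2/t$ gives
$$Y_T\le\sum_{t\le T}\frac{\delta_t^2}t+2\sum_{t\le T}\frac{X_{t-1}\delta_t}t .$$
The last sum is a martingale with predictable variation $O(Y_T)$. By the martingale strong law it is $O(1)+o(Y_T)$. Hence $Y_T=O(\log T)$, which gives (ii).

For (iii), put $b_s=\sum_{t\ge s}g_tt^{-3/2}=O(\sqrt{L_2(s)/s})$. The sum in (iii) equals $\sum_{s\le T}b_s\delta_s-b_{T+1}X_T$. The second term is $O(L_2(T))$ by (i). The first is $o(\log T)$ by Kronecker's lemma, since $\sum_{s\ge2}b_s^2/\log^2s<\infty$. ∎

**Lemma B.2.** In the setting of Appendix A.4, for large $t$, on $\mathcal R_t$:

(i) $\mathbb P(\mathcal G_t^c\mid\mathcal F_t)\lesssim t^{-1/5}$.

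(ii) $\sup_x|\mathbb P(\tilde\zeta_t>x\mid\mathcal F_t)-\bar\Phi(x)|\lesssim t^{-1/5}$.

(iii) $\mathbb P(\theta\in[z,z+r]\mid\mathcal F_t)\lesssim t^Kr$ for all $z$ and all $r>0$.

*Proof.* The design cancels from the likelihood. On $\mathcal R_t$ all counts are of order $t$, and the Fisher information matrices $\mathcal I_a$ are uniformly positive definite on $\mathcal B$.

Write $e=\eta-\hat\eta_t$. The log posterior minus its maximum is at most $-ct\|e\|^2$ on $\mathcal B$. For $\|e\|\le t^{-2/5}$ it equals
$$-\frac12\sum_aN_t(a)\,e_a^\top\mathcal I_a(\hat\eta_t)\,e_a+O(t^{-1/5}).$$
So the posterior is within $O(t^{-1/5})$ in total variation of the corresponding Gaussian law, and (i) holds.

The dimension is at most $2K$, so the posterior density is $O(t^K)$.

The gradient of $\sigma_a^2$ in $\eta_a$ is the covariance of $(R-\mu_a)^2$ with the sufficient statistic. Since $(R-\mu_a)^2$ is an affine function of that statistic,
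$$(\nabla\sigma_a^2)^\top\mathcal I_a^{-1}\nabla\sigma_a^2=\mathrm{Var}\big((R-\mu_a)^2\big)=4k_a\sigma_a^4 .$$
Therefore $(\nabla_a\theta)^\top\mathcal I_a^{-1}\nabla_a\theta=(\pi_a^\star d_a)^2k_a$.

In particular $\nabla\theta\ne0$ on $\mathcal B$, because $V>0$ there. So $\{\eta\in\mathcal B:\theta\in[z,z+r]\}$ has volume $O(r)$, which proves (iii).

Finally, on $\mathcal G_t$,
$$\tilde\zeta_t=-\sqrt{t/V(\hat\eta_t)}\;\nabla\theta(\hat\eta_t)\cdot e+O(t^{-3/10}).$$
Under the Gaussian law, the linear term has variance
$$\frac tV\sum_a\frac{(\pi_a^\star d_a)^2k_a}{N_t(a)}=1+O(t^{-1/3}),$$
with all parameters evaluated at $\hat\eta_t$. This proves (ii). ∎
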